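\documentclass{article}

\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\begin{document}

\title{Replicating a Full Launch from a Fraction of the Users:\\ A Sharp Threshold for Budget-Split Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A budget-split experiment tests a change to an advertising mechanism on a scale model of the market, built from a fraction $q$ of the users and of every budget. We find a sharp threshold for such a model to reveal what a full launch would do. Users are arbitrary stopped processes with treatment-dependent lifetimes, bids are arbitrary functions of past budgets, and replenishments contain Gaussian shocks. The threshold involves one number $\kappa$: roughly, the lifetime value of a user times the spend of an advertiser, divided by the variance of its shocks.
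If $\kappa<q/(1-q)$, a slight reweighting of the charges makes the entire budget trajectory of the model agree in law with that of the launch. The total variation error is exponentially small in the ratio of advertiser spend to individual payments. The bound needs no ergodicity, stationarity or continuity, and does not depend on the number of advertisers.
If $\kappa>q/(1-q)$, every design that treats a fraction $q$ of the users fails on some second-price market with predictable revenue. Without reweighting, budget-splitting can report the wrong sign at every $\kappa>0$. Our weights come from the polynomial behind the Lov\'asz Local Lemma.
\end{abstract}

\section{Introduction}

Before changing a reserve price, a publisher wants to know how much revenue it would earn by launching the change to all users. An ordinary A/B test is misleading here, because treated and untreated users draw on the same advertiser budgets. The standard remedy is budget-splitting \cite{liu}: each arm receives its own share of every budget and runs as a separate market. Does this smaller market behave like the full one?

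\subsection{A smaller market is a different market}

Existing analyses of dynamic budget-splitting leave this question unanswered. Liu, Mao and Kang \cite[Assumption~3]{liu} assume that the two markets have the same mean outcome per user. Yu \cite{yu} models revenue as a stopped random walk, in which the treatment affects budgets and also how long users stay. The resulting confidence interval contains a term $|\E_{\pi'}r-\E_\pi r|$, the gap between the stationary revenues per impression of the split and full markets. This term is expected there to be negligible, but it is neither bounded nor observed.

The gap can be large. Relative to its size, an arm has noisier spending than the full market. This noise decides which advertisers run out of budget, and hence which prices their competitors pay and which ads users see. We give a second-price market with arbitrarily large budgets in which it reverses the sign of the estimated effect.

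\subsection{Hiding the sampling noise}

Budgets also fluctuate because they are replenished at random, and we can hide one noise inside the other. Suppose that $n$ users each cost an advertiser one dollar, and that its replenishment has variance $\sigma^2$. Sampling users with probability $q$ and rescaling adds variance $n(1-q)/q$. Damping the replenishment shock can compensate for this when $n/\sigma^2<q/(1-q)$.

Matching a variance is not enough. Errors in higher moments accumulate over advertisers and days. More seriously, a long-term experiment must keep the same users throughout. Today's budgets depend on who was sampled, and tomorrow those same users react to those budgets. We show that the threshold suggested by the one-day calculation is nevertheless the true one.

\subsection{Application to ad auctions}

Suppose that a user generates at most $\Lambda$ dollars over a lifetime, and that advertiser $j$ spends at most $b_j$ per day. With two equal arms, our condition asks that the daily shock of each advertiser have variance above $\Lambda b_j$ by a fixed factor. For $\Lambda=1$ USD and $b_j=10{,}000$ USD, the critical standard deviation is $100$ USD.

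We give the model in Section~\ref{sec:model}, and the design and its guarantees in Section~\ref{sec:in}. There are three contributions.
\begin{enumerate}
\item We introduce \emph{reweighted budget-splitting}. Each arm receives its share of the real replenishments, and each charge is adjusted by at most a prescribed small fraction.
\item We prove that each arm then replicates a full launch in total variation (Theorem~\ref{thm:main}). Any confidence interval that would be valid after a launch can be computed from the arm instead (Corollary~\ref{cor:ci}).
\item We prove that the threshold is sharp, including its constant, among all designs (Theorem~\ref{thm:conv}), and that plain budget-splitting does not attain it (Proposition~\ref{pr:plain}).
\end{enumerate}

\section{Model}\label{sec:model}

There are users $i\in[d]=\{1,\ldots,d\}$, advertisers $j\in[m]$, and periods $t\in[k]$. The set $[d]$ includes everyone who might arrive during these periods. A treatment $p$ is any configuration of the mechanism, such as a reserve price. As in \cite{yu}, users influence one another through budgets. Unlike \cite{yu}, we let the balances seen by bidders be refreshed once per period, rather than after each impression.

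\subsection{Budget dynamics}

In period $t$, advertiser $j$ receives the replenishment
\begin{align*}
\zeta_{tj}=\mu_{tj}+\sigma_j\xi_{tj},
\end{align*}
where the \emph{shocks} $\xi_{tj}$ are independent standard Normal variables. The publisher knows $\sigma_j>0$ and observes $\mu_{tj}$ and $\xi_{tj}$ by the end of the period. All other randomness is collected in a variable $\Theta$, independent of the shocks. It determines the initial budgets $\Omega_0$, the terms $\mu_{tj}$, and the private choices of all users. Its law is arbitrary.

Let $x_{itj}\ge0$ be the amount that advertiser $j$ pays for impressions of user $i$ in period $t$. In the \emph{launch} of $p$, every user receives $p$, and the vector of balances follows
\begin{align}\label{eq:launch}
\Omega_t=\Omega_{t-1}+\zeta_t-\sum_{i\in[d]}x_{it}.
\end{align}
We write $\Omega(p)=(\Omega_0,\ldots,\Omega_k)$. A balance may become negative, in which case the bidder may abstain.

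\subsection{Users as stopped random walks}

Each user arrives, moves between pages, sees ads, and eventually leaves. The whole walk may depend on the treatment and on the ads shown, and thus on the bids. We require only that
\begin{align}\label{eq:x}
x_{it}=x_{it}(p,\Theta,\Omega_0,\ldots,\Omega_{t-1})
\end{align}
for bounded measurable functions, which the publisher need not know. This allows concurrent sessions, long user memory, and treatment-dependent arrival and departure times. It also allows any auction format, and any pacing or expiry rule based on the history of balances.

\subsection{Publisher revenue}

We record revenue with an extra coordinate $j=0$, called the \emph{meter}. It is charged $x_{it0}=\sum_{j\ge1}x_{itj}$, has $\mu_{t0}=0$, and has a standard deviation $\sigma_0=\tau$ chosen by the publisher, who generates its shocks. No payment depends on the meter. From now on, vectors include this coordinate. The \emph{reading} $\Omega_{t-1,0}-\Omega_{t,0}$ of a launch is the revenue of period $t$ plus independent $N(0,\tau^2)$ noise.

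\section{Inference}\label{sec:in}

\subsection{Expected long-term treatment effect}

Let $R(p)=\sum_{t,i}x_{it0}$ be the revenue of the launch of $p$. As in \cite{yu}, it is a sum of payments over a random, treatment-dependent number of impressions. The effect of treatment $v$ relative to treatment $w$ is
\begin{align*}
\Delta\triangleq\E R(v)-\E R(w).
\end{align*}

\subsection{Experimental design: reweighted budget-splitting}

We describe one arm, with treatment $p$, sampling rate $q\in(0,1)$, and tolerance $\delta\in(0,1]$.
\begin{enumerate}
\item Place each user in a set $A$ with probability $q$, independently of everything else. These users receive $p$ in all periods.
\item Keep a full-scale ledger with $\Omega_0^A=\Omega_0$. The arm's copies of the advertisers hold $q\Omega^A_t$, and bid as the originals would given the history $\Omega^A$.
\item At the end of period $t$, compute the weights $\bar\omega_{it}$ defined below and set
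\begin{align}\label{eq:ledger}
\Omega_t^A=\Omega_{t-1}^A+\zeta_t-\sum_{i\in A}\bar\omega_{it}\,x_{it}.
\end{align}
\item Report the readings $\hat R_t^A=\Omega^A_{t-1,0}-\Omega^A_{t,0}$.
\end{enumerate}
\emph{Plain} budget-splitting is the choice $\bar\omega_{it}=1/q$.

Our weights are defined in an auxiliary continuous time $s\in[0,k]$. Using independent Brownian bridges, extend the shocks to a standard Brownian motion $W$ with $W(t)-W(t-1)=\xi_t$. Put $u_i(s)=(x_{itj}/\sigma_j)_j$ for $s\in(t-1,t]$. For a continuous path $Y$ and users $i,l$, let
\begin{align*}
H_i(s)=\int_0^s\langle u_i,dY\rangle,\qquad G_{il}(s)=\int_0^s\langle u_i,u_l\rangle\,ds'.
\end{align*}
Both integrals are finite sums. Omitting the argument $s$, define for sets of users $S$ and $V$
\begin{align}
z_i^S&=(1-q)\exp\Big(H_i+\sum_{l\in S}G_{il}-\tfrac12G_{ii}\Big),\nonumber\\
Z_V(z)&=\sum_{U\subseteq V}(-1)^{|U|}\prod_{i\in U}z_i\prod_{i,l\in U,\ i<l}e^{-G_{il}}.\label{eq:Z}
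\end{align}
We abbreviate $V\setminus\{i\}$ to $V-i$ and $V\cup\{i\}$ to $V+i$. After period $t$, the publisher solves
\begin{align}\label{eq:ode}
Y(s)=W(s)-\int_0^s\sum_{i\in A}\omega_iu_i\,ds',\qquad \omega_i=\frac{Z_{A-i}(z^A)}{Z_A(z^A)}
\end{align}
on $[t-1,t]$, and sets $\bar\omega_{it}=\int_{t-1}^t\omega_i\,ds$. Initially $Z_A=q^{|A|}$ and $\omega_i=1/q$. Let $T$ be the first time at which $Z_A(z^A)=0$ or $|q\omega_i-1|\ge\delta$ for some $i\in A$, with $T=\infty$ if there is none. From time $T$ on, all weights are replaced by $1/q$.

Before $T$, equation \eqref{eq:ode} is an ordinary differential equation for $Y-W$ with a bounded, locally Lipschitz right-hand side, so it has a unique solution. It uses only the shocks and the payments observed in the arm. Each copy of an advertiser is credited its exact share $q\zeta_{tj}$, and is debited between $1-\delta$ and $1+\delta$ times each actual payment.

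To compare two treatments, take $q=1/2$, give $v$ to $A$ and $w$ to its complement $B$, and let
\begin{align*}
\hat\Delta\triangleq\sum_{t=1}^k\big(\hat R_t^A-\hat R_t^B\big).
\end{align*}

\subsection{Main result: a sharp threshold for replication}

Our one further assumption concerns only the launch.

\begin{assumption}[Scale of shocks]\label{as:scale}
With probability at least $1-\beta$ under the launch of $p$, every user $i$ satisfies
\begin{align*}
\sum_{t,j}\frac{x_{itj}\sum_{l\in[d]}x_{ltj}}{\sigma_j^2}\le\kappa
\qquad\text{and}\qquad
\sum_{t,j}\frac{x_{itj}^2}{\sigma_j^2}\le g.
\end{align*}
\end{assumption}

\begin{theorem}[Replication]\label{thm:main}
Let $0<\kappa<q/(1-q)$. There are constants $c,C>0$, depending only on $q$ and $\kappa$, such that under Assumption~\ref{as:scale} the reweighted design satisfies
\begin{align*}
d_{\mathrm{TV}}\big((\Theta,\Omega^A),(\Theta,\Omega(p))\big)\le\epsilon\triangleq\beta+Cdk\,e^{-c\delta^2/g}.
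\end{align*}
Moreover, $\Pp(T\le k)\le\epsilon$.
\end{theorem}

\begin{remark}[Reading the assumption]
Suppose that each user generates at most $\Lambda$ in total and at most $\bar x$ in one period. Suppose that coordinate $j$ is charged at most $b_j$ per period. If $\sigma_j^2\ge\Lambda b_j/\kappa_1$ for $j\ge1$, and we choose $\tau^2=\Lambda b_0/\kappa_0$, then the assumption holds with
\begin{align*}
\kappa=\kappa_0+\kappa_1,\qquad g=\kappa\bar x/\min_jb_j,\qquad\beta=0.
\end{align*}
Thus $\epsilon$ is small once every $b_j/\bar x$ exceeds a large multiple of $\delta^{-2}\log(dk)$. Any $\kappa_1<q/(1-q)$ leaves room for the meter, which adds noise of order $\sqrt{\Lambda kb_0}$ to a total revenue of up to $kb_0$.
\end{remark}

\begin{corollary}[Confidence intervals for $\Delta$]\label{cor:ci}
Let $q=1/2$, and let Assumption~\ref{as:scale} hold for $v$ and $w$ with $\kappa<1$.
\begin{enumerate}
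\item Let $I$ be any rule that turns $k$ readings into an interval, and that covers $\E R(p)$ with probability at least $1-\alpha$ under each launch. Then $\{a-b:a\in I(\hat R^A),\,b\in I(\hat R^B)\}$ covers $\Delta$ with probability at least $1-2\alpha-2\epsilon$.
\item If $\operatorname{Var}R(p)\le\nu^2$ for both treatments, then
\begin{align*}
\Pp\Big(|\hat\Delta-\Delta|\le2\sqrt{(\nu^2+k\tau^2)/\alpha}\Big)\ge1-2\alpha-2\epsilon.
\end{align*}
\item If $\sum_{t,i}x_{it0}\le\bar R$ along every budget history, then $|\E\hat\Delta-\Delta|\le8\epsilon\bar R+4\tau\sqrt{k\epsilon}$.
\end{enumerate}
\end{corollary}

These are finite-sample statements, and they account for the random number of impressions. The unknown gap between the two markets has been replaced by the explicit quantity $\epsilon$.

For the converse, a \emph{design} is any randomized adaptive procedure that gives each user one treatment per period, shows the bidders any balances it likes, and records everything that happens.

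\begin{theorem}[Impossibility beyond the threshold]\label{thm:conv}
Let $\kappa>q/(1-q)$ and $0<\alpha\le1/12$, and let $v,w\in(0,1]$ be distinct reserve prices. For every large $n$ there is a finite family of second-price markets, with $k=3$, $d=n^3$, and a number of advertisers independent of $n$, that has the following properties.
\begin{enumerate}
\item Each launch satisfies Assumption~\ref{as:scale} with this $\kappa$ and with $g=O(1/n)$, $\beta=o(1)$ and $\tau=o(d)$. Its revenue is at most $3d$ and has standard deviation at most $\alpha d$.
\item For every design that gives $v$ to at most $qd$ users, and every estimator $\hat\Delta$, some market in the family has
\begin{align*}
\Pp\big(|\hat\Delta-\Delta|\ge d/3\big)\ge\tfrac12-\alpha.
\end{align*}
\end{enumerate}
If $\kappa>1$, the family can be chosen so that the second property holds for every design.
\end{theorem}

The expression for $\epsilon$ tends to zero in these markets, so the only hypothesis that fails is the one on $\kappa$. For comparing two treatments, the critical value is therefore exactly $\kappa=1$. Below it, plain splitting can still fail.

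\begin{proposition}[Plain splitting can reverse the sign]\label{pr:plain}
Let $\kappa,\alpha\in(0,1)$ and $q=1/2$. For every large $n$ there is a second-price market with the first property of Theorem~\ref{thm:conv} and $\Delta\ge d/2$, in which plain budget-splitting gives $\hat\Delta\le-d/2$ with probability at least $1-\alpha$.
\end{proposition}

The proofs are in Appendix~\ref{sec:proof}. Theorem~\ref{thm:main} takes three steps. Inclusion--exclusion gives a signed density, computable from $A$, whose average over $A$ is exactly the density of the launch. The weights \eqref{eq:ode} generate this density until time $T$. Finally, a two-sided form of the Local Lemma shows that the samples with $T>k$ already account for nearly all of the launch density.

\section{Related Works}

The stopped random walk formulation is due to Yu \cite{yu}, and the budget-split design to Liu, Mao and Kang \cite{liu}, with a precursor in \cite{basse}. Liao and Kroer \cite{liao} prove central limit theorems for budget-split tests in first-price pacing equilibria, a static model with a fixed set of buyers and independent items. Hays and Raghavan \cite{hays} develop efficient inference under interference through a shared state, and obtain global effects in particular models. Shen et al.\ \cite{shen} document scale effects of isolated arms on a real platform. We trade equilibrium and mixing conditions for a condition on replenishment noise.

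Absorbing subsampling error into Gaussian noise is a known idea in stochastic gradient sampling. The closest analysis we know is by Das, Nagaraj and Raj \cite{das}, who bound the distance between whole trajectories without smoothness, with and without covariance correction. They draw a fresh batch at each step, and their errors are polynomial in the batch size. We use a single sample throughout, and obtain an exponentially small error up to a sharp threshold. Reuse of one sample is the subject of adaptive data analysis \cite{dwork}, where noise keeps adaptively chosen averages accurate. Accuracy does not suffice here, since the market may amplify small errors.

The polynomial \eqref{eq:Z} is the partition function of a repulsive lattice gas at negative fugacity. Its link with the Local Lemma is due to Shearer \cite{shearer} and Scott and Sokal \cite{scott}. The positivity half of Lemma~\ref{le:lll} is the soft-core induction of \cite{scott}, and we add a matching lower estimate. Inverting random sampling by an alternating sum goes back to Goodman \cite{goodman} and Good and Toulmin \cite{good}. Polyanskiy and Wu \cite{pw} find a change of rate at $q=1/2$ in the related problem of counting distinct elements. Nearly positive signed kernels are used for reductions between statistical models in \cite{lou}. Oscillating alternatives, as in our converse, are standard in deconvolution \cite{fan}.

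\section{Discussions}

Each arm reproduces one run of a launch over the same $k$ periods. It inherits the variance of that run, which must still be bounded or estimated, for example under an ergodicity assumption on the launch alone. We make no claim about the joint law of the arms. With $J$ equal arms, Theorem~\ref{thm:main} applies whenever $(J-1)\kappa<1$.

The main restriction is the observed Gaussian component of the replenishments. Theorem~\ref{thm:conv} shows that its variance cannot be lowered without other assumptions. A publisher can also supply this component itself, by adding zero-mean adjustments to budgets in production. The estimand then refers to the market with those adjustments.

Non-Gaussian shocks and the boundary case $\kappa=q/(1-q)$ remain open. We have not optimized $c$ and $C$. Remark~\ref{re:mc} shows how to evaluate the weights efficiently, but we do not analyze the numerical integration of \eqref{eq:ode}.

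\begin{thebibliography}{DFH+15}
\bibitem[BSL16]{basse} G. Basse, H. Azari Soufiani, and D. Lambert. Randomization and the pernicious effects of limited budgets on auction experiments. \emph{AISTATS}, 2016.
\bibitem[DFH+15]{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem[DNR23]{das} A. Das, D. Nagaraj, and A. Raj. Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms. \emph{COLT}, 2023.
\bibitem[Fan91]{fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19, 1991.
\bibitem[Goo49]{goodman} L. Goodman. On the estimation of the number of classes in a population. \emph{Ann. Math. Statist.}, 20, 1949.
\bibitem[GT56]{good} I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 1956.
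\bibitem[HR25]{hays} C. Hays and M. Raghavan. Double machine learning for causal inference under shared-state interference. arXiv:2504.08836, 2025.
\bibitem[LBP24]{lou} M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
\bibitem[LK23]{liao} L. Liao and C. Kroer. Statistical inference and A/B testing for first-price pacing equilibria. arXiv:2301.02276, 2023.
\bibitem[LMK20]{liu} M. Liu, J. Mao, and K. Kang. Trustworthy online marketplace experimentation with budget-split design. arXiv:2012.08724, 2020.
\bibitem[PW19]{pw} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem[She85]{shearer} J. B. Shearer. On a problem of Spencer. \emph{Combinatorica}, 5, 1985.
\bibitem[SS05]{scott} A. Scott and A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}, 118, 2005.
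\bibitem[SYLZ26]{shen} Y. Shen, Y. Yan, W. Li, and C. Zhu. The price of isolation: Estimating the ecosystem cost of symmetric two-sided A/B testing. arXiv:2608.04432, 2026.
\bibitem[Yu26]{yu} J. Y. Yu. Causal inference on stopped random walks in online advertising. arXiv:2602.05997, 2026.
\bibitem[AJ22]{anand} K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. \emph{SIAM J. Comput.}, 51, 2022.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proof}

Throughout, $\lambda=(1-q)/q$, so that $1+\lambda=1/q$ and the threshold is $\lambda\kappa=1$.

\subsection{A two-sided Local Lemma}

\begin{lemma}\label{le:lll}
For $q,\theta\in(0,1)$ there are $a_*,C_1>0$ such that the following holds for $0<a\le a_*$. Let $G$ be a symmetric matrix on a finite set $V$, with entries in $[0,a]$ and row sums at most $\Gamma=\theta q/\lambda$. Let $z\in(0,\infty)^V$, and suppose that the \emph{fields}
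\begin{align*}
h_i=\log\frac{z_i}{1-q}+\lambda\sum_{l\in V-i}G_{il}
\end{align*}
lie in $[-a,a]$. Then, for all $i\in V$,
\begin{align*}
0<Z_V(z)<Z_{V-i}(z)\qquad\text{and}\qquad\left|\frac{Z_V(z)}{qZ_{V-i}(z)}-1\right|\le C_1a.
\end{align*}
\end{lemma}

\begin{proof}
For $(1-q)e^y<1$, let $\varphi(y)=(1-q)e^y/(1-(1-q)e^y)$. This function is increasing and convex, with $\varphi(0)=\lambda$ and $\Gamma\varphi'(0)=\theta$. Choose $a_*$ so small that $\eta_*=2a_*/(1-\theta)$ is in its domain and $\Gamma\varphi'(\eta_*)\le(1+\theta)/2$. Put
\begin{align*}
\eta=\frac{2a}{1-\theta},\qquad C_3=\frac{\varphi(\eta_*)+\varphi(\eta_*)^2}{2},\qquad C_2=C_3\Gamma+\frac{\theta}{q(1-\theta)}.
\end{align*}
Write $\rho_i(V,z)=1-Z_V(z)/Z_{V-i}(z)$. We prove the following by induction on $|V|$, for all $b\ge0$ at once. If all fields lie in $[-b,a]$, then $Z_V(z)$ and all $Z_{V-i}(z)$ are positive, and $\rho_i(V,z)=(1-q)e^{y_i}$ with
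\begin{align}\label{eq:ind}
-\frac{b+C_2a}{1-\theta}\le y_i\le\eta.
\end{align}
The lemma is the case $b=a$. The claim is trivial for $V=\emptyset$, where $Z_V=1$.

Fix $i\in V$ and let $z'_l=e^{-G_{il}}z_l$. Separating the sets that contain $i$ gives $Z_V(z)=Z_{V-i}(z)-z_iZ_{V-i}(z')$. Pass from $z$ to $z'$ one coordinate at a time, and let $z^{(l)}$ be the vector just before coordinate $l$ changes. Deleting $i$ lowers field $l$ by $\lambda G_{il}$, and changing $z_l$ lowers it by $G_{il}$. Hence all these vectors, including $z$ and $z'$, have fields on $V-i$ in $[-b-a/q,a]$, and the induction hypothesis applies to them.

Write $\rho_l(V-i,z^{(l)})=(1-q)e^{y'_l}$. Since $Z_{V-i}$ is affine in coordinate $l$, changing that coordinate multiplies it by
\begin{align*}
\frac{1-e^{-G_{il}}\rho_l(V-i,z^{(l)})}{1-\rho_l(V-i,z^{(l)})}=1+(1-e^{-G_{il}})\varphi(y'_l).
\end{align*}
Therefore
\begin{align}\label{eq:rec}
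\rho_i(V,z)=z_i\prod_{l\in V-i}\big(1+(1-e^{-G_{il}})\varphi(y'_l)\big)>0.
\end{align}
The logarithm of factor $l$ lies between $G_{il}(\varphi(y'_l)-C_3a)$ and $G_{il}\varphi(y'_l)$. The upper estimate gives
\begin{align}\label{eq:up}
y_i\le h_i+\sum_{l\in V-i}G_{il}(\varphi(\eta)-\lambda)\le a+\Gamma\varphi'(\eta)\eta\le\eta.
\end{align}
In particular, $\rho_i(V,z)<1$, so $Z_V(z)>0$. The lower estimate, with $\varphi(y)-\lambda\ge\varphi'(0)y$, gives
\begin{align*}
y_i\ge-b-C_3\Gamma a-\theta\,\frac{b+a/q+C_2a}{1-\theta}=-\frac{b+C_2a}{1-\theta}.
\end{align*}
This proves \eqref{eq:ind}.
\end{proof}

\begin{remark}[Evaluating the weights]\label{re:mc}
Under the hypotheses of the lemma, \eqref{eq:rec} gives a recursive sampler, in the spirit of \cite{anand}, for a coin with success probability $\rho_i/r$, where $r=(1-q)e^\eta$. Let $f_l=(1-e^{-G_{il}})\varphi(\eta)$. First toss a coin with probability $(z_i/r)\prod_l(1+f_l)$, which is at most one by the calculation in \eqref{eq:up}. Then select each $l$ with probability $f_l/(1+f_l)$. For each selected $l$, toss $N$ coins for $\rho_l(V-i,z^{(l)})/r$ recursively, where $\Pp(N=n)=(1-r)r^{n-1}$. These all succeed with probability $\varphi(y'_l)/\varphi(\eta)$. Report success if every coin succeeds.

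A call makes at most $\Gamma\varphi(\eta)/(1-r)=\Gamma\varphi'(\eta)\le(1+\theta)/2$ direct recursive calls on average. So one toss costs $O(|V|)$ expected operations, and the weight $1/(1-\rho_i)$ can be estimated by Monte Carlo.
\end{remark}

\subsection{Likelihood identities}

Condition on $\Theta$. A continuous path $Y$ with $Y(0)=0$ determines the balances $\Omega_{tj}=\Omega_{0j}+\sum_{t'\le t}\mu_{t'j}+\sigma_jY_j(t)$. Through \eqref{eq:x}, it then determines $u_i$, $H_i$ and $G_{il}$ for \emph{all} users, whether sampled or not. The $u_i$ are bounded and predictable. Each set $A$ determines a stopping time $T=T(A,Y)$. The launch \eqref{eq:launch} corresponds to $dY=dW-\sum_{i\in[d]}u_i\,ds$, and the ledger \eqref{eq:ledger} corresponds to \eqref{eq:ode}.

For $V\subseteq S\subseteq[d]$, define the processes
\begin{align*}
L_S&=\exp\Big(-\sum_{i\in S}H_i-\frac12\sum_{i,l\in S}G_{il}\Big),\\
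M(V,S)&=q^{-|V|}\sum_{U\subseteq V}(q-1)^{|U|}L_{S\setminus U}.
\end{align*}
Expanding the quadratic form in $L_{S\setminus U}/L_S$ gives
\begin{align}\label{eq:MZ}
M(V,S)=q^{-|V|}L_S\,Z_V(z^S).
\end{align}
For $i\in S\setminus V$, separating the sets $U$ that contain $i$ in $M(V+i,S)$ gives
\begin{align}\label{eq:mix}
M(V,S)=q\,M(V+i,S)+(1-q)\,M(V,S-i).
\end{align}

\begin{lemma}\label{le:dens}
With respect to Wiener measure on $[0,k]$, the launch path has density $L_{[d]}(k)$. Given $A$, the density of the experimental path equals $M(A,A)(k)$ on $\{T>k\}$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, a solution of $dY=dW-b\,ds$ with a bounded progressively measurable path functional $b$ has density $\exp(-\int\langle b,dY\rangle-\frac12\int|b|^2ds)$. This proves the first claim. Under Wiener measure, $dL_S=-L_S\langle\sum_{i\in S}u_i,dY\rangle$. Hence, before $T$,
\begin{align*}
dM(A,A)=-q^{-|A|}L_A\sum_{i\in A}Z_{A-i}(z^A)\langle u_i,dY\rangle=-M(A,A)\Big\langle\sum_{i\in A}\omega_iu_i,\,dY\Big\rangle.
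\end{align*}
Since $M(A,A)(0)=1$, this process equals the Girsanov exponential of the experiment until $T$.
\end{proof}

\subsection{Revealing the sample one user at a time}

Let $\pi(A)=q^{|A|}(1-q)^{d-|A|}$. Iterating \eqref{eq:mix} gives $\sum_A\pi(A)M(A,A)=L_{[d]}$. We cannot simply discard the unrepresentative sets $A$ from this sum, because their terms can be very large and of either sign. Instead, we apply \eqref{eq:mix} only while both of its terms are positive.

Assume $\lambda\kappa<1$ and take $a_*,C_1$ from Lemma~\ref{le:lll} with $\theta=(1+\lambda\kappa)/2$. Set $C_4=(3+2\lambda)C_1$ and $K=\lceil8\kappa C_4\rceil$. Choose $c_0>0$ such that
\begin{align*}
(3+2\lambda)c_0\le a_*,\qquad\lambda\big(\kappa+(1+\lambda)c_0\big)\le\theta,\qquad C_4c_0\le1/3,
\end{align*}
and let $a_r=2^{r-K}c_0\delta$ for $0\le r\le K$. Call a path \emph{regular} if, for all $i\in[d]$ and $s\le k$,
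\begin{align*}
\sum_{l\in[d]}G_{il}(k)\le\kappa,\qquad G_{ii}(k)\le g,\qquad\Big|H_i(s)+\sum_{l\in[d]}G_{il}(s)\Big|\le a_0.
\end{align*}
On such a path, $0\le G_{il}(s)\le G_{il}(k)\le g$, by nonnegativity of payments and the Cauchy--Schwarz inequality.

\begin{lemma}\label{le:mass}
Suppose that $g\le a_0$ and $dKe^{-2\kappa/(K^2g)}<1$. For every regular path $Y$,
\begin{align*}
\sum_{A:\,T(A,Y)>k}\pi(A)\,M(A,A)(k)\ge\Big(1-2dk\,e^{-2q^2a_0^2/(\kappa g)}\Big)L_{[d]}(k).
\end{align*}
\end{lemma}

\begin{proof}
The path is fixed, so $H$ and $G$ are deterministic in this proof.

\emph{Step 1: order the users.} Assign users independently and uniformly to blocks $I_1,\ldots,I_K$. Since $\sum_lG_{il}(k)^2\le\kappa g$, Hoeffding's inequality shows that
\begin{align}\label{eq:block}
\sum_{l\in I_r}G_{il}(k)\le\frac{2\kappa}{K}\le\frac1{4C_4}\quad\text{for all }i,r
\end{align}
fails with probability at most $dKe^{-2\kappa/(K^2g)}<1$. Fix blocks that satisfy \eqref{eq:block}, and relabel the users so that $I_1,\ldots,I_K$ are consecutive intervals.

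\emph{Step 2: balanced sets satisfy Lemma~\ref{le:lll}.} For $V\subseteq[n]$ with $n\le d$, let
\begin{align*}
D_i(V,n,s)=\sum_{l\le n}\Big(\frac{\mathbb I_{[l\in V]}}q-1\Big)G_{il}(s).
\end{align*}
Suppose that $|D_i(V,n,s)|\le(1+\lambda)a_r$ for all $i$, and let $S=V\cup\{n+1,\ldots,d\}$. At time $s$, the fields of $z^S$ on $V$ are
\begin{align*}
h_i=H_i+\sum_{l\in[d]}G_{il}+D_i(V,n,s)-(\lambda+\tfrac12)G_{ii},
\end{align*}
so $|h_i|\le(3+2\lambda)a_r$. The row sums satisfy
\begin{align*}
\sum_{l\in V}G_{il}=q\Big(D_i(V,n,s)+\sum_{l\le n}G_{il}\Big)\le\theta q/\lambda.
\end{align*}
Thus Lemma~\ref{le:lll} applies with $a=(3+2\lambda)a_r$, and its error bound is $C_4a_r$.

\emph{Step 3: an auxiliary random set.} Start from $A_0=\emptyset$. At step $n\in I_r$, put $V=A_{n-1}+n$ and $S=V\cup\{n+1,\ldots,d\}$. Evaluating at time $k$ and using \eqref{eq:MZ}, let
\begin{align*}
P_n=\frac{q\,M(V,S)}{M(A_{n-1},S)}=\frac{Z_V(z^S)}{Z_{V-n}(z^S)}.
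\end{align*}
Set $A_n=V$ with probability $P_n$, and $A_n=A_{n-1}$ otherwise. Then \emph{abort} if $|D_i(A_n,n,t)|>a_r$ for some $i\in[d]$ and $t\in[k]$.

If the process has not aborted before step $n$, then $|D_i(V,n,k)|\le a_r+\lambda g$. By Step~2, $P_n$ is well defined, lies in $(0,1)$, and satisfies $|P_n/q-1|\le C_4a_r$. By \eqref{eq:mix},
\begin{align*}
1-P_n=\frac{(1-q)M(A_{n-1},S-n)}{M(A_{n-1},S)}.
\end{align*}
The transition probabilities therefore telescope. A run that ends at $A_d=A$ without aborting has probability
\begin{align}\label{eq:run}
\pi(A)\,M(A,A)(k)/L_{[d]}(k).
\end{align}

\emph{Step 4: aborting is rare.} Fix $i$ and $t$. Decompose $n\mapsto D_i(A_n,n,t)$, stopped when the process aborts, into a predictable part and a martingale. By \eqref{eq:block}, during block $r$ the predictable part has absolute value at most
\begin{align*}
\sum_{r'=1}^rC_4a_{r'}\sum_{l\in I_{r'}}G_{il}(k)\le\frac14\sum_{r'=1}^ra_{r'}\le\frac{a_r}2.
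\end{align*}
As $a_0\le a_r/2$, aborting requires one of these $dk$ martingales to exceed $a_0$ in absolute value. The $n$th increment lies in a predictable interval of length $G_{in}(t)/q$, and the squares of these lengths sum to at most $\kappa g/q^2$. By the maximal Azuma--Hoeffding inequality, the process aborts with probability at most $2dk\,e^{-2q^2a_0^2/(\kappa g)}$.

\emph{Step 5: conclusion.} Suppose that a run ends at $A$ without aborting. Then $|D_i(A,d,s)|\le a_K$ for integer $s$, and hence for all $s\le k$, because $G$ is linear between integers. By Step~2, at all times $Z_A(z^A)>0$ and $|1/(q\omega_i)-1|\le C_4a_K\le\delta/3$. So $|q\omega_i-1|\le\delta/2$, and $T(A,Y)>k$. Sum \eqref{eq:run} over these sets. Any other set with $T>k$ contributes a positive term, since $M(A,A)$ is continuous, starts at one, and has not vanished.
\end{proof}

\subsection{Proof of main result}

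\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_1=2^{-K}c_0$, so that $a_0=c_1\delta$, and set
\begin{align*}
C=\max\{4,K\},\qquad c=\min\{c_1,\ c_1^2/2,\ 2q^2c_1^2/\kappa,\ 2\kappa/K^2\}.
\end{align*}
If either hypothesis of Lemma~\ref{le:mass} fails, then $\epsilon\ge1$ and there is nothing to prove.

Under the launch, $H_i+\sum_lG_{il}=\int\langle u_i,dW\rangle$ is a continuous martingale with quadratic variation $G_{ii}$. By the exponential martingale inequality, the probability that it leaves $[-a_0,a_0]$ while $G_{ii}(k)\le g$ is at most $2e^{-a_0^2/(2g)}$. The other two conditions of regularity are those of Assumption~\ref{as:scale}. So the launch path is irregular with probability at most $\beta+2de^{-a_0^2/(2g)}$.

Let $E$ be any event concerning $(\Theta,Y)$. Integrate Lemma~\ref{le:mass} over the regular paths in $E$, apply Lemma~\ref{le:dens}, and average over $\Theta$. This gives
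\begin{align*}
\Pp_{\mathrm{arm}}(E,\,T>k)&\ge\Pp_{\mathrm{launch}}(E)-\beta-2de^{-a_0^2/(2g)}-2dk\,e^{-2q^2a_0^2/(\kappa g)}\\
&\ge\Pp_{\mathrm{launch}}(E)-\epsilon.
\end{align*}
The balances are the same function of $(\Theta,Y)$ in the arm and in the launch, so the total variation bound follows. Taking $E$ to be the whole space bounds $\Pp(T\le k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Each of $A$ and $B$ is a sample of rate $1/2$. The first claim follows from Theorem~\ref{thm:main} and a union bound. The total reading of a launch has mean $\E R(p)$ and variance $\operatorname{Var}R(p)+k\tau^2$, so Chebyshev's inequality gives the second claim.

For the third, couple the total readings of an arm and of its launch so that they differ with probability at most $\epsilon$. Each is the sum of a variable in $[0,4\bar R]$ and an $N(0,k\tau^2)$ variable. By the Cauchy--Schwarz inequality, their means differ by at most $4\epsilon\bar R+2\tau\sqrt{k\epsilon}$. Add the bounds for the two arms.
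\end{proof}

\subsection{Proofs of the negative results}

Both results use the following market. Its parameters are $\sigma$ with $\sigma^2>1/\kappa$, an integer $m$, and a half-integer $N_*\in(0,m)$. They stay fixed as $n\to\infty$. Let $d=n^3$, $\mu=0$ and $\tau=d^{3/4}$. The advertisers are:
\begin{itemize}
\item $m$ \emph{small} advertisers, with initial budget $n$ and shock variance $\sigma^2n$;
\item a \emph{counter}, with initial budget $n(m+N_*)$ and shock variance $n^{3/2}$;
\item a \emph{rich} advertiser, with initial budget $d^2$ and shock variance $d^2$.
\end{itemize}
An advertiser is \emph{active} in a period if its opening balance is positive, and abstains otherwise. All auctions are second-price with reserve $p\in\{v,w\}$.
\begin{enumerate}
\item In period 1, each user has a \emph{label} in $\{0,\ldots,m\}$ for each treatment. A user with label $0$ views nothing. A user with label $j\ge1$ views one page, on which $j$ bids $2$ and the rich advertiser bids $1$. Let $n_j^p\le n+n^{3/4}$ be the number of users with label $j$ under $p$.
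\item In period 2, there are $m$ fixed disjoint groups of $n$ users. Each member of group $j$ views one page, on which the counter bids $3$, advertiser $j$ bids $2$, and the rich advertiser bids $1$.
\item In period 3, every user views one page, on which the rich advertiser bids $3$ and the counter bids $2$.
\end{enumerate}
Only the labels are unknown. Let $N$ be the number of small advertisers active in period 2. Advertiser $j$ is among them exactly when
\begin{align}\label{eq:active}
(n_j^p-n)/\sqrt n<\sigma\xi_{1j}.
\end{align}
With probability $1-o(1)$, uniformly over labels, the rich advertiser is always active and each shock to the counter is smaller than $n/4$ in absolute value. The counter then pays $n(m+N)$ in period 2, and is active in period 3 exactly when $N<N_*$. On this event,
\begin{align}\label{eq:rev}
R(p)=O(n)+\begin{cases}2d&\text{if }N<N_*,\\ pd&\text{if }N>N_*.\end{cases}
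\end{align}
On the same event, the first sum in Assumption~\ref{as:scale} is at most
\begin{align*}
\frac{n+n^{3/4}}{\sigma^2n}+\frac{4mn}{n^{3/2}}+\frac{4d}{d^2}+\frac{10d}{d^{3/2}}=\frac1{\sigma^2}+o(1)<\kappa,
\end{align*}
and the second is $O(1/n)$. Also $R(p)\le3d$ always, once $n$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Choose $\sigma$ with $1/\kappa<\sigma^2<\lambda$. For the last assertion of the theorem, use $q=1/2$ throughout.

\emph{The prior.} Let $\psi_s$ denote the $N(0,s)$ density, and let $f$ be a large constant. Draw independent uniform signs $\chi=(\chi_v,\chi_w)$. For each treatment $p$ independently, draw i.i.d.\ variables $y_1^p,\ldots,y_m^p$ with density $(1+\chi_p\sin fy)\psi_1(y)$. Clip them to $[-n^{1/4},n^{1/4}]$, set $n_j^p=n+\lfloor\sqrt n\,y_j^p\rfloor$, and arrange the labels uniformly at random with these counts.

Adding independent $N(0,s)$ noise to an unclipped $y_j^p$ gives the density
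\begin{align}\label{eq:conv}
\psi_{1+s}(y)\Big(1+\chi_p\,e^{-f^2s/(2+2s)}\sin\frac{fy}{1+s}\Big).
\end{align}
Define
\begin{align*}
\gamma=e^{-f^2\sigma^2/(2+2\sigma^2)}\int_0^\infty\psi_{1+\sigma^2}(y)\sin\frac{fy}{1+\sigma^2}\,dy,\qquad\gamma'=e^{-f^2\lambda/(2+2\lambda)}.
\end{align*}
Integration by parts shows that the integral is asymptotic to a positive multiple of $1/f$. Since $\sigma^2<\lambda$, we have $\gamma'/\gamma\to0$ as $f\to\infty$. Let $m$ be the least odd integer above $1/(\gamma\gamma')$, and let $N_*=m/2$. Then
\begin{align}\label{eq:m}
m\gamma^2\to\infty\quad\text{and}\quad m\gamma'^2\to0\qquad\text{as }f\to\infty.
\end{align}

\emph{A launch reveals its sign.} Given $\chi$, the events \eqref{eq:active} are independent. By \eqref{eq:conv}, their probability tends to $\frac12-\chi_p\gamma$. Let $R_\chi(p)$ be $2d$ if $\chi_p=1$, and $pd$ otherwise. Hoeffding's inequality and \eqref{eq:rev} give
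\begin{align*}
\E\big(R(p)-R_\chi(p)\big)^2\le\big(9e^{-2m\gamma^2}+o(1)\big)d^2.
\end{align*}
Call a draw of signs and labels \emph{good} if, conditionally on it, this second moment is at most $(\alpha d)^2$ for both treatments. By \eqref{eq:m} and Markov's inequality, the draw is good with probability at least $1-\alpha/2$ when $f$ and then $n$ are large. Our family consists of the markets that occur in good draws. It has the first property of the theorem. For a good draw, $\Delta$ is within $2\alpha d\le d/6$ of $\Delta_\chi=R_\chi(v)-R_\chi(w)$.

\emph{A sample hides its sign.} Consider the first $\lfloor qd\rfloor$ labels under $p$. The counts of labels $1,\ldots,m$ among them are sufficient for $\chi_p$. There are $O(n)$ nonzero labels, and placing them independently among the $d$ positions would cause a collision with probability $O(n^2/d)=o(1)$. So, given the $n_j^p$, the counts are within $o(1)$ in total variation of independent $\mathrm{Bin}(n_j^p,q)$ variables $X_j$.

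Let $U_j$ be uniform on $[0,1)$. Given $y_j^p$, the local limit theorem and Scheff\'e's lemma show that $((X_j+U_j)/q-n)/\sqrt n$ converges in total variation to $N(y_j^p,\lambda)$. By dominated convergence, its law given $\chi_p$ converges in total variation to \eqref{eq:conv} with $s=\lambda$. That density has chi-square divergence at most $\gamma'^2$ from $\psi_{1+\lambda}$. Hence the laws of the first $\lfloor qd\rfloor$ labels under $\chi_p=1$ and $\chi_p=-1$ are at total variation distance
\begin{align*}
\epsilon_1\le\big(e^{m\gamma'^2}-1\big)^{1/2}+o(1).
\end{align*}
By \eqref{eq:m}, we may assume $\epsilon_1\le\alpha/4$.

\emph{Arbitrary designs.} A design learns about the market only by reading at most one of the two labels of each user. Given $\chi$, the two label vectors are independent and exchangeable. We may therefore let its $r$th reading under $p$ return the $r$th entry of the vector for $p$, without changing the joint law of $\chi$ and the observations.

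Let $E$ be the event that at most $qd$ labels are read under $v$, and let $F_\chi=\{|\hat\Delta-\Delta_\chi|<d/2\}$. Fix $\chi_w$. For any event $F$ determined by the observations, $F\cap E$ depends on the labels for $v$ only through the first $\lfloor qd\rfloor$ of them. Its probability thus changes by at most $\epsilon_1$ when $\chi_v$ is flipped. This flip moves $\Delta_\chi$ by at least $d$, so the two corresponding events $F_\chi$ are disjoint. Averaging over the signs yields
\begin{align*}
\Pp(F_\chi\cap E)\le\tfrac12\Pp(E)+\epsilon_1.
\end{align*}
If the design gives $v$ to at most $qd$ users, then $E$ always holds. If the design is arbitrary and $q=1/2$, then on $E^c$ fewer than $d/2$ labels are read under $w$, and flipping $\chi_w$ gives the same inequality for $E^c$. In both cases, $\Pp(F_\chi)\le\frac12+\alpha/2$.

Suppose that every market in the family had $\Pp(|\hat\Delta-\Delta|<d/3)>\frac12+\alpha$. The good draws would then give $\Pp(F_\chi)\ge(1-\alpha/2)(\frac12+\alpha)>\frac12+\alpha/2$, a contradiction.
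\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:plain}]
Let $\Psi$ be the standard Normal distribution function and $\sigma'=\sqrt{\sigma^2+1}$. Suppose that $n_j^p=n+\lfloor y\sqrt n\rfloor$. Under the launch, advertiser $j$ is active in period 2 with probability tending to $\Psi(-y/\sigma)$. Under plain splitting, its ledger is charged $2\,\mathrm{Bin}(n_j^p,\frac12)$, and the limit is $\Psi(-y/\sigma')$. In either case, these events are independent across $j$.

Choose $r$ with $\Psi(-1/\sigma)<r<\Psi(-1/\sigma')$, so that $r<1/2$, and let $N_*=\lfloor rm\rfloor+\frac12$. Under $v$, give every small advertiser $y=1$. Under $w$, give $y=-1$ to $\lfloor mr/(1-r)\rfloor$ of them, and give the others $n_j^w=n+\lfloor n^{3/4}\rfloor$. As $n\to\infty$ and then $m\to\infty$, the fraction $N/m$ has the following limits in probability:
\begin{align*}
\begin{array}{l|cc}
&v&w\\\hline
\text{launch}&\Psi(-1/\sigma)<r&\frac r{1-r}\Psi(1/\sigma)>r\\[2pt]
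\text{plain split}&\Psi(-1/\sigma')>r&\frac r{1-r}\Psi(1/\sigma')<r
\end{array}
\end{align*}
Sampling changes the counter's charges by only $O_{\Pp}(\sqrt n)$, so \eqref{eq:rev} also describes the total reading of each arm, with error $o_{\Pp}(d)$. Thus $R(v)/d\to2$ and $R(w)/d\to w$ in probability, and in mean square by boundedness. In particular, $\Delta/d\to2-w\ge1$, whereas $\hat\Delta/d\to v-2\le-1$ in probability. Taking $m$ and then $n$ large proves the claim.
\end{proof}

\end{document}
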